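# Hardness of Probabilistic Disambiguation by Counting Cut Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Sima'an (1996) proved that three problems are NP-hard under stochastic tree-substitution grammars: finding the most probable parse of a sentence, the most probable parse of a word-graph, and the most probable sentence of a word-graph. The third is NP-hard already under stochastic context-free grammars. This paper obtains all four results from one count. Given a graph, we write down a grammar with two non-terminals and uniform probabilities. Its parses encode the cuts of the graph, and each parse has exactly one derivation per cut edge.

## 1 Motivation

In Data Oriented Parsing (Bod, 1992) and in stochastic lexicalized tree-grammars (Schabes and Waters, 1993), a parse collects probability from all of its derivations. Sima'an (1996) showed that maximizing this sum is NP-hard. His reduction from 3SAT uses one kind of derivation to test the consistency of an assignment and another to test the clauses. It tunes a parameter so that the second kind cannot make up for a missing derivation of the first. When the input is a single sentence, the grammar is enlarged and the parameter is tuned again.

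Shorter proofs have since appeared for the most probable string in related models. Goodman (1998) and Casacuberta and de la Higuera (2000) reduce satisfiability to this problem for finite-state models, and Lyngsø and Pedersen (2002) start from the clique problem. The simplest arguments we know, and the closest to ours, concern mixtures of product distributions:

- De Campos (2011, Theorem 8 of the preprint) starts from MAX-2-SAT. He splits each clause into two cases and balances them with an auxiliary variable.
- Conaty et al. (2017, Theorem 1) start from independent set. They balance the vertices with weights exponential in the degrees, and translate solutions in both directions.
- The same authors (proof of Theorem 3) obtain uniform weights by expanding each clause of a 3CNF formula into its seven satisfying assignments.

We borrow the plan common to these proofs: pick a constraint at random, fix the positions it mentions, and toss coins for the rest. The idea of recording a symbol in the shape of a subtree also appears in (Goodman, 1998, section 3.6).

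Our simplification is to apply this plan to cuts. The constraints "$i$ is inside and $j$ is outside" all fix two positions, and the number that hold is the size of the cut. No balancing or expansion of clauses is needed, and one identity replaces the separate Yes and No cases. That identity also covers the most probable parse of a single sentence, which the results on mixtures do not address.

Section 2 fixes the definitions. Section 3 proves the hardness results and then treats membership in NP. Section 4 discusses two consequences.

## 2 Preliminaries

### 2.1 Stochastic Tree-Substitution Grammar (STSG)

An **STSG** consists of terminals, non-terminals, a start non-terminal $S$, and a finite set of **elementary trees** of depth at least 1. Internal nodes carry non-terminals. A leaf carries a terminal or a non-terminal, and in the latter case it is **open**. Each elementary tree $t$ has a rational probability $PT(t)$, written in binary. These probabilities sum to 1 over the trees with a given root label. A stochastic context-free grammar (**SCFG**) is an STSG whose elementary trees all have depth 1. We write $A(t_1,\ldots,t_r)$ for the tree with root $A$ and subtrees $t_1,\ldots,t_r$.

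A **derivation** starts with an elementary tree rooted in $S$. While an open leaf remains, it replaces the left-most one by an elementary tree with the same root label. The resulting tree is a **parse**, and its frontier is a **sentence**. The probability of a derivation is the product of the probabilities of the trees it uses. The probability $P$ of a parse or a sentence is the sum over its derivations.

A **word-graph** is a set of sentences $Q_1\times\cdots\times Q_n$, given by listing the sets of terminals $Q_i$.

### 2.2 MAX-CUT and the disambiguation problems

Let $H$ be a simple graph with vertices $1,\ldots,n$ and $m\ge1$ edges. For a set $U$ of vertices, let $\mathrm{cut}(U)$ be the number of ordered pairs $(i,j)$ of adjacent vertices with $i\in U$ and $j\notin U$. Our starting point is a standard NP-complete problem (Garey et al., 1976):

> **MAX-CUT** Given $H$ and an integer $1\le k\le m$, is $\mathrm{cut}(U)\ge k$ for some $U$?

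The disambiguation problems take as input a grammar, a rational threshold $0<p\le1$, and a word-graph or a sentence.

**MPPWG** Is there a parse of probability at least $p$ whose frontier lies in the word-graph?

**MPS** Is there a sentence of probability at least $p$ in the word-graph?

**MPP** Is there a parse of probability at least $p$ whose frontier is the given sentence?

**Theorem** (Sima'an, 1996). *MPPWG, MPS and MPP are NP-hard under STSGs, and MPS is NP-hard under SCFGs. The same holds for computing the corresponding most probable parse or sentence.*

## 3 Complexity of MPPWG, MPS and MPP

### 3.1 MAX-CUT to MPPWG and MPS

**Reduction:** The grammar has non-terminals $S,X$, terminals $a,b$, and the following elementary trees (see figure 1).

1. The trees $\alpha=X(a)$ and $\beta=X(X(b))$, each with probability $1/2$.
2. For each ordered pair $(i,j)$ of adjacent vertices, a tree $e_{ij}$ with probability $1/(2m)$. Its root $S$ has $n$ subtrees: $\alpha$ in position $i$, $\beta$ in position $j$, and an open leaf $X$ in every other position.

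The word-graph is $\{a,b\}^n$, and the threshold is $p=k/(m2^{n-1})$. There are $2m+2$ trees of at most $n+4$ nodes each, so the construction takes polynomial time.

```
  α     β       e_12        e_21        e_23        e_32

  X     X        S           S           S           S
  |     |      / | \       / | \       / | \       / | \
  a     X     X  X  X     X  X  X     X  X  X     X  X  X
        |     |  |        |  |           |  |        |  |
        b     a  X        X  a           a  X        X  a
                 |        |                 |        |
                 b        b                 b        b
```

Figure 1: The grammar for the path 1–2–3

**Counting the derivations:** For a set $U$ of vertices, let $T_U$ be the tree with root $S$ and $n$ subtrees, with $\alpha$ at the positions in $U$ and $\beta$ at the others. Since $\alpha\ne\beta$, every parse is $T_U$ for exactly one $U$.

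A derivation chooses some $e_{ij}$ and fills its $n-2$ open leaves, so every derivation has probability $\frac1{2m}\cdot2^{-(n-2)}$. The tree $e_{ij}$ can be completed to $T_U$ exactly when $i\in U$ and $j\notin U$, and the completion is then unique. Thus $T_U$ has $\mathrm{cut}(U)$ derivations, and

$$P(T_U)=\frac{\mathrm{cut}(U)}{m\,2^{n-1}}. \tag{1}$$

**The answers agree:** By (1), $P(T_U)\ge p$ if and only if $\mathrm{cut}(U)\ge k$. So MPPWG is NP-hard. Each sentence in $\{a,b\}^n$ is the frontier of exactly one $T_U$ and therefore has probability $P(T_U)$. So MPS is NP-hard. Equation (1) also shows that a most probable parse or sentence displays a maximum cut, here and in the next two subsections.

### 3.2 NP-hardness of MPP

Take $b=a$ in the construction. The trees $\alpha$ and $\beta$ still differ, so (1) still holds. The word-graph is now the single sentence $a^n$. Hence MPP is NP-hard.

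### 3.3 MPS under SCFG

Keep $a\ne b$, and replace each elementary tree by the production from its root to its frontier, with the same probability. Distinct trees give distinct productions. The derivations of the two grammars therefore correspond one to one, with the same sentences and probabilities. Hence MPS is NP-hard under SCFGs.

This completes the proof of the theorem. ∎

### 3.4 Membership in NP

Sima'an adds an informal argument that the decision problems are in NP, and hence NP-complete. For completeness we give the standard verification, which is independent of the proof above.

**Sentences:** MPS is in NP for all STSGs, including SCFGs. Guess a sentence $w$ of the word-graph and compute $P(w)$ by the inside recursion, treating unary steps as in (Stolcke, 1995).

In detail, discard the trees of probability 0. Then discard the non-terminals that derive no terminal string, along with the trees having them as root or open leaf. Let $M_{AB}$ be the total probability of the trees with root $A$ whose frontier is the single non-terminal $B$. The rows of $M$ sum to at most 1, and from every row one can reach, along positive entries, a row with sum below 1. Hence $\sum_{r\ge0}M^r=(I-M)^{-1}$.

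For a non-empty substring $x$ of $w$, let $\pi_x$ be the vector of probabilities of deriving $x$ from each non-terminal. Then $\pi_x=(I-M)^{-1}c_x$, where $c_x$ accounts for the derivations whose first tree is not counted in $M$. The open leaves of such a tree cover proper substrings of $x$. So $c_x$ is computed from shorter substrings by dynamic programming along each frontier.

Let $D$ be a common denominator of the tree probabilities and the entries of $(I-M)^{-1}$. By induction $D^{4|x|-2}\pi_x$ is integral, so the numbers have polynomial length.

**Parses:** MPP and MPPWG are in NP for grammars without unary cycles. This means that no non-terminal $A$ derives, in one or more steps, a tree whose frontier is just $A$. The grammars constructed above have this property.

In a derivation of a sentence of length $n$, the spans covered by the elementary trees are pairwise nested or disjoint, so at most $2n-1$ spans occur. Trees covering the same span have different root labels. The derivation therefore uses polynomially many trees, and we can guess its parse.

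Evaluate the parse bottom-up. The value at an internal node is a sum over the elementary trees $t$ that match there. The term for $t$ is $PT(t)$ times the product of the values at its open leaves. The value at the root is the probability of the parse. If the parse has $s$ nodes, all denominators divide $D^s$, so the evaluation takes polynomial time.

Sima'an does not state the condition on cycles, but his verifier also writes out the parse and needs some such condition.[^1] We make no claim about membership of the two parse problems in NP when unary cycles are allowed.

## 4 Conclusion and discussion

All four hardness results follow from equation (1). They hold for non-recursive grammars with two non-terminals in which all derivations are equally probable. One terminal suffices for MPP, and two suffice for MPS. Moreover, every elementary tree has a terminal on its frontier. The grammar is thus a stochastic lexicalized tree-adjoining grammar without auxiliary trees, and the hardness results carry over to the model of (Schabes and Waters, 1993).

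Sima'an's closing discussion considers algorithms that are exponential in the sentence length but linear in the grammar size. A variant of the count shows that even these are unlikely to exist. Given $H$ and $2\le k\le n$, replace $\alpha$ and $\beta$ by one tree $t_v=X(Y_v(a_v))$ per vertex $v$, where $Y_v$ and $a_v$ are new symbols. For all $1\le i<j\le k$ and each ordered pair $(u,v)$ of adjacent vertices, take a tree with root $S$ and $k$ subtrees: $t_u$ at $i$, $t_v$ at $j$, and an open $X$ elsewhere. Use uniform probabilities for each root label.

The tree $S(t_{v_1},\ldots,t_{v_k})$ has one derivation for each $i<j$ with $v_i$ adjacent to $v_j$. Its probability therefore reaches $1/(2mn^{k-2})$ exactly when $v_1,\ldots,v_k$ form a $k$-clique. The word-graph is $\{a_1,\ldots,a_n\}^k$. Identifying the terminals, or flattening the trees, works as in sections 3.2 and 3.3.

The clique problem is W[1]-complete with parameter $k$ (Downey and Fellows, 1995). So, unless FPT = W[1], none of the four problems can be solved in time $f(\ell)\,|G|^{O(1)}$, where $\ell$ is the sentence length, $|G|$ is the grammar size, and $f$ is any computable function.

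[^1]: With unary cycles, every parse that meets the threshold can be too large to write out. The following example adapts the prime-length cycles that de la Higuera and Oncina (2011) use for automata. Write a non-branching tree as the string of its labels from the root down. Let $W=A_1\cdots A_r$, let $Q$ be the product of the first $r$ primes $q_1,\ldots,q_r$, and put $\varepsilon=1/(rQ)$. For each $i$ take the trees $SW^{q_i}A_1\cdots A_i$, $\;A_i\cdots A_rW^{q_i-1}A_1\cdots A_i$ and $A_i\cdots A_r\,a$, with probabilities $1/r$, $1-\varepsilon$ and $\varepsilon$. This grammar has size polynomial in $r$. Each parse has the form $SW^{N+1}a$ with $N\ge1$, and has probability $\frac{\varepsilon}{r}\sum_{i:\,q_i\mid N}(1-\varepsilon)^{N/q_i-1}$. The sum is at least $r-\frac12$ for $N=Q$, and at most $r-1$ unless $Q$ divides $N$. So the threshold $\frac{\varepsilon}{r}(r-\frac12)$ is met, but only by parses with more than $Q\ge2^r$ nodes.
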